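\documentclass[conference,final]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\hy}{\hat{\mathbf{y}}}
\newcommand{\hY}{\hat{Y}}
\newcommand{\cY}{\hat{\mathcal{Y}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}:}

\begin{document}

\title{Short-Message Quantize-Forward Coding:\\
A Proof without Quantization Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kramer and Hou showed that quantize-forward (QF) with short messages and a two-block sliding-window decoder achieves the compress-forward (CF) rate of a relay channel. A simpler, self-contained proof is given for memoryless channels with finite alphabets. The relay quantizes by an exponential race, which gives every block exactly the design distribution. The two terms of the CF rate then come from two counts of false candidates. The proof needs no covering lemma, Markov lemma, quantization rate, or Fourier-Motzkin elimination. For finite-alphabet memoryless networks with many relays and one multicast message per node, a dithered version of the quantizer shows that short-message QF with backward decoding achieves the noisy network coding rates. No multihop connectivity is assumed.
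\end{abstract}

%=============================================================
\section{Introduction}
\label{sec:intro}
A relay that cannot decode can still help a receiver by describing what it hears. The compress-forward (CF) strategy of Cover and El Gamal~\cite{Cover79} does this by quantizing and binning. The quantize-forward (QF) strategies of~\cite{Avestimehr11,Lim11}, also called noisy network coding, omit the binning and apply to general networks, but they spread one long message over all blocks. Kramer and Hou~\cite{KramerHou11} showed that, with one relay, QF reaches the CF rate with short messages and a decoding window of two blocks (see also~\cite{ZhongVu11}). They further stated that short messages and backward decoding give the long-message rates for many relays and sources. This is proved in~\cite{HouKramer16}, which builds on the single-source result of Wu and Xie~\cite{WuXie13} and on the work of Yassaee and Aref~\cite{Yassaee11}.

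The proofs in~\cite{KramerHou11,ZhongVu11,HouKramer16} share a pattern. A quantization rate is introduced and bounded from below by a covering lemma. A Markov (or conditional typicality) lemma shows that the quantized words are typical with signals that the relays did not see. The decoder bounds the quantization rate from above, this rate is eliminated, and the leftover constraints are shown to be harmless.

Our goal is to avoid this detour. We prove both results, for memoryless channels with finite alphabets, from the weak law of large numbers, the union bound, and one integral. The quantizer is the exponential race, i.e., the finite form of the Poisson functional representation of Li and El Gamal~\cite{LiElGamal18}. Li and Anantharam~\cite{LiAnantharam21} showed that it can replace covering and packing lemmas. The closest use is by Liu and Li~\cite{LiuLi24}, who derive a one-shot CF bound for the primitive relay channel from a refinement of the Poisson matching lemma. Their networks are acyclic and every node transmits once. We use the race inside a block Markov code, where a fixed threshold on the clocks takes the place of the matching lemmas.

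%=============================================================
\section{Terminology and Tools}
\label{sec:tools}
We use the names of~\cite{KramerHou11} for the strategies.
\begin{itemize}
\item A \emph{QF} relay quantizes each received block. Every quantizer output has its own independently drawn codeword for the next block, so there is no binning step.
\item With \emph{short messages}, a source splits its data into pieces and encodes each piece in one block only.
\item A \emph{pipelined} decoder recovers piece $b$ from blocks $b$ and $b+1$ and its previous decision.
\item A \emph{backward} decoder learns the last quantizer outputs from a closing phase. It then decodes one block at a time, from last to first.
\end{itemize}
All alphabets are finite, messages are independent and uniform, and rates are achievable if the average error probability can be made arbitrarily small. Bold letters are words of length $n$.

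Fix a joint distribution $P$ and $\epsilon>0$. A tuple of words is \emph{typical} if every subtuple $\bu$, with corresponding variables $U$, satisfies $|\frac1n\log_2 P^n(\bu)+H(U)|\le\epsilon$ (see~\cite[Sec.~15.2]{Cover06}). A tuple drawn from $P^n$ is typical with probability tending to one. For typical $(\bu,\bv)$, division gives
\begin{align}
 2^{-n(H(U|V)+2\epsilon)}\le P^n(\bu|\bv)\le 2^{-n(H(U|V)-2\epsilon)}.
 \label{eq:cond}
\end{align}
For any fixed $\bv$ we therefore have:
\begin{itemize}
\item[T1)] at most $2^{n(H(U|V)+2\epsilon)}$ values $\bu$ are typical with $\bv$;
\item[T2)] a random $\bu\sim P_U^n$ is typical with $\bv$ with probability at most $2^{-n(I(U;V)-3\epsilon)}$.
\end{itemize}
Here T1 follows by summing the lower bound in \eqref{eq:cond}, and T2 by multiplying T1 with $2^{-n(H(U)-\epsilon)}$.

Next, give each element $c$ of a finite set an independent \emph{clock} $E(c)$ that is exponential with mean one. The \emph{winner} of the race for a distribution $p$ is the $c$ that minimizes $E(c)/p(c)$, where division by zero gives $\infty$. The \emph{shortlist} with threshold $\theta$ is $\cQ=\{c:E(c)\le\theta\}$. A receiver can form the shortlist without knowing $p$. The following computation is standard and also underlies~\cite{LiElGamal18,LiAnantharam21}.

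\begin{lemma}\label{lem:race}
The winner has distribution $p$. Given that $c$ wins, we have $\Pr[c\notin\cQ]=e^{-\theta/p(c)}$, and $\Pr[c'\in\cQ]\le\theta$ for $c'\ne c$.
\end{lemma}
\begin{IEEEproof}
Let $p(c)>0$ and $E(c)=t$. Apart from ties, which have probability zero, $c$ wins exactly when $E(c')>t\,p(c')/p(c)$ for all $c'\ne c$. The density of winning with $E(c)=t$ is thus
\begin{align*}
 e^{-t}\prod_{c'\ne c}e^{-t\,p(c')/p(c)}=e^{-t/p(c)}.
\end{align*}
Integrating over $t>0$ and over $t>\theta$ gives the first two claims. Given that $c$ wins with $E(c)=t$, the clock $E(c')$ is conditioned only to exceed a constant. It is then a shifted exponential, whose density is at most one. This gives the last claim.
\end{IEEEproof}

%=============================================================
\section{Two Counts Suffice}
\label{sec:single}
Consider a relay channel with source 1, relay 2, and sink 3. Choose a distribution
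\begin{align}
 P=P_{X_1}P_{X_2}P_{Y_2Y_3|X_1X_2}P_{\hY_2|X_2Y_2}
 \label{eq:P}
\end{align}
and a rate $R\ge0$ that is smaller than both
\begin{align}
 I_1&=I(X_1;\hY_2Y_3|X_2), \label{eq:I1}\\
 I_2&=I(X_1X_2;Y_3)-I(\hY_2;Y_2|X_1X_2Y_3). \label{eq:I2}
\end{align}
As in~\cite{KramerHou11}, we may assume that
\begin{align}
 R\ge I(X_1;Y_3|X_2)\quad\text{or}\quad|\cY_2|=1.
 \label{eq:wlog}
\end{align}
Indeed, a one-letter alphabet $\cY_2$ gives $\min(I_1,I_2)=I(X_1;Y_3|X_2)$, so we can switch to it if the inequality fails.

\step{Code Construction}
For each block $b=1,\ldots,B+1$, draw the following, all independently:
\begin{itemize}
\item a codeword $\bx_{1b}(w)\sim P_{X_1}^n$ for $w=1,\ldots,\lceil2^{nR}\rceil$;
\item a codeword $\bx_{2b}(\bc)\sim P_{X_2}^n$ and a clock $E_b(\bc)$ for every word $\bc\in\cY_2^n$.
\end{itemize}
Let $\cQ_b$ be the shortlist of block $b$ with threshold
\begin{align}
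 \theta=2^{-n(H(\hY_2|X_2Y_2)-3\epsilon)}.
 \label{eq:theta}
\end{align}

\step{Source}
The short messages are $w_1,\ldots,w_B$, and $w_{B+1}=1$. Block $b$ carries $\bx_{1b}=\bx_{1b}(w_b)$.

\step{Relay}
The relay sends $\bx_{2b}=\bx_{2b}(\hy_{2(b-1)})$, where $\hy_{20}$ is a fixed word. It receives $\by_{2b}$ and takes $\hy_{2b}$ to be the winner of the race with clocks $E_b$ for the distribution $P_{\hY_2|X_2Y_2}^n(\cdot|\bx_{2b},\by_{2b})$.

\step{Sink Terminal}
After block $b+1$, $b=1,\ldots,B$, the sink obtains $\bx_{2b}$ from its estimate of $\hy_{2(b-1)}$. Its estimate of $(w_b,\hy_{2b})$ is the unique pair $(w,\bc)$ for which
\begin{align}
 &(\bx_{1b}(w),\bx_{2b},\bc,\by_{3b})\text{ is typical,} \label{eq:testA}\\
 &\bc\in\cQ_b,\text{ and} \label{eq:testB}\\
 &(\bx_{2(b+1)}(\bc),\by_{3(b+1)})\text{ is typical.} \label{eq:testC}
\end{align}
It declares an error if there is no such pair or more than one.

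\step{Analysis}
The indices $w_b$ and $\hy_{2(b-1)}$ are independent of the code of block $b$. By Lemma~\ref{lem:race}, the tuple $(\bx_{1b},\bx_{2b},\by_{2b},\by_{3b},\hy_{2b})$ thus has distribution \emph{exactly} $P^n$. For fixed $B$, all these tuples are typical with probability tending to one.

Call these tuples and the messages the \emph{transcript}, and condition on a transcript whose tuples are typical. As a function of the code, its probability is a constant times a product of indicators: each transmitted codeword has its recorded value, and each race has its recorded winner. Hence the code books and the clock families remain mutually independent, the unused codewords keep their distributions, and each clock family is conditioned only on its winner, as in Lemma~\ref{lem:race}.

Until its first error the sink uses the true $\bx_{2b}$, so it suffices to study the tests with that word. The true pair passes \eqref{eq:testA} and \eqref{eq:testC}. By \eqref{eq:cond}, \eqref{eq:theta}, and Lemma~\ref{lem:race}, it fails \eqref{eq:testB} with probability at most $\exp(-2^{n\epsilon})$. We now count the false pairs.

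\begin{enumerate}
\item \emph{Pairs with $\bc=\hy_{2b}$ and $w\ne w_b$.} We have $I(X_1;X_2\hY_2Y_3)=I_1$. By T2, the expected number of these pairs that pass \eqref{eq:testA} is at most
\begin{align}
 2^{n(R-I_1+3\epsilon)}.
 \label{eq:count1}
\end{align}

\item \emph{Pairs with $\bc\ne\hy_{2b}$.} There are none if $|\cY_2|=1$. Otherwise, T2 and \eqref{eq:wlog} show that the expected number of $w$, including $w_b$, with $(\bx_{1b}(w),\bx_{2b},\by_{3b})$ typical is at most
\begin{align*}
 &1+2^{n(R-I(X_1;Y_3|X_2)+3\epsilon)}\\
 &\qquad\le 2\cdot2^{n(R-I(X_1;Y_3|X_2)+3\epsilon)}.
\end{align*}
For each such $w$, T1 leaves at most $2^{n(H(\hY_2|X_1X_2Y_3)+2\epsilon)}$ words $\bc$ that pass \eqref{eq:testA}. A false $\bc$ passes \eqref{eq:testB} with probability at most $\theta$ by Lemma~\ref{lem:race}, and it passes \eqref{eq:testC} with probability at most $2^{-n(I(X_2;Y_3)-3\epsilon)}$ by T2. The three tests read independent parts of the code, so the four factors multiply. By \eqref{eq:P} we have
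\begin{align*}
 &H(\hY_2|X_1X_2Y_3)-H(\hY_2|X_2Y_2)\\
 &\qquad=I(\hY_2;Y_2|X_1X_2Y_3),
\end{align*}
and the expected number of passing pairs is at most
\begin{align}
 2\cdot2^{n(R-I_2+11\epsilon)}.
 \label{eq:count2}
\end{align}
\end{enumerate}

For small $\epsilon$, both \eqref{eq:count1} and \eqref{eq:count2} vanish as $n\to\infty$. By a union bound over the $B$ decisions, so does the error probability averaged over codes. Some realization of the codewords and clocks does at least as well as the average, and it defines a deterministic code. Its rate is at least $RB/(B+1)$, where $B$ is arbitrary. We have proved the main result of~\cite{KramerHou11}.

\begin{theorem}\label{thm:single}
On every memoryless relay channel with finite alphabets, short-message QF with pipelined decoding achieves all rates below
\begin{align}
 R_{CF}=\sup\,\min(I_1,I_2),
 \label{eq:RCF}
\end{align}
where the supremum is over the distributions \eqref{eq:P}.
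\end{theorem}

%=============================================================
\section{Many Relays and Sources}
\label{sec:network}
Consider a memoryless network $P_{Y_\cK|X_\cK}$ with nodes $\cK=\{1,\ldots,K\}$. Node $k$ has one message of rate $R_k\ge0$, and node $d$ wants the messages of the nodes in $\cW_d\subseteq\cK\setminus\{d\}$. Choose a distribution with time-sharing variable $T$,
\begin{align}
 P=P_T\Big[\prod_{k\in\cK}P_{X_k|T}P_{\hY_k|X_kY_kT}\Big]P_{Y_\cK|X_\cK}.
 \label{eq:Pnet}
\end{align}
The long-message rates of~\cite[Thms.~1 and 2]{Lim11} satisfy
\begin{align}
 \sum_{k\in\cS}R_k&<I(X_\cS;\hY_{\cS^c}Y_d|X_{\cS^c}T)\nonumber\\
 &\qquad-I(\hY_\cS;Y_\cS|X_\cK\hY_{\cS^c}Y_dT)
 \label{eq:NNC}
\end{align}
for all $d$ and all $\cS\subseteq\cK\setminus\{d\}$ that meet $\cW_d$, where $\cS^c=\cK\setminus\cS$. Fix any rates with this property. The inequalities are strict, so we may raise all rates slightly and assume that every $R_k$ is positive.

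\step{Nodes to Decode}
Write $Z_k=(X_k,\hY_k)$ and $h_k=H(\hY_k|X_kY_kT)$. For a sink $d$ and a set $\cA$ with $d\in\cA\subseteq\cK$, define
\begin{align*}
 \Phi(\cA)=H(Z_\cA Y_d|T)+\sum_{k\in\cA}\big[R_k-H(X_k|T)-h_k\big].
\end{align*}
The inputs are independent given $T$, so the chain rule gives
\begin{align*}
 &\Phi(\cK)-\Phi(\cS^c)=\sum_{k\in\cS}R_k\\
 &\qquad-\big[H(X_\cS|X_{\cS^c}T)-H(X_\cS|Z_{\cS^c}Y_dT)\big]\\
 &\qquad+\Big[H(\hY_\cS|X_\cK\hY_{\cS^c}Y_dT)-\sum_{k\in\cS}h_k\Big].
\end{align*}
By \eqref{eq:Pnet}, the last sum is $H(\hY_\cS|Y_\cS X_\cK\hY_{\cS^c}Y_dT)$. The brackets are therefore the two informations in \eqref{eq:NNC}, and \eqref{eq:NNC} says that $\Phi(\cK)<\Phi(\cS^c)$.

Now let $\cA$ be a minimizer of $\Phi$ with the fewest elements. It contains $\cW_d$, since otherwise $\cS=\cA^c$ would give $\Phi(\cK)<\Phi(\cA)$. By its choice, we also have
\begin{align}
 \Phi(\cA)<\Phi(\cA\setminus\cS)\quad\text{for }\emptyset\ne\cS\subseteq\cA\setminus\{d\}.
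 \label{eq:min}
\end{align}
Sink $d$ will decode the nodes in $\cA$. The encoders do not depend on $\cA$, so every sink may use its own set.

\step{Code Construction}
Identify $\cY_k$ with a cyclic group and let $M_k=\lceil2^{nR_k}\rceil$. A \emph{state} of node $k$ is a pair $s=(w,\bc)$ with $1\le w\le M_k$ and $\bc\in\cY_k^n$. There are $B$ data blocks and $L$ closing blocks, where $L$ is fixed so that
\begin{align}
 L\min_kR_k>\lambda=\sum_k\log_2|\cY_k|.
 \label{eq:L}
\end{align}
Independently for each block $b$, draw $\bt_b\sim P_T^n$. Given $\bt_b$, draw the following independently for all $k$, $s$, and $\bc$:
\begin{itemize}
\item a codeword $\bx_{kb}(s)\sim P_{X_k|T}^n(\cdot|\bt_b)$;
\item a dither $\br_{kb}(s)$ that is uniform on $\cY_k^n$;
\item a clock $E_{kb}(\bc)$.
\end{itemize}
Let $\cQ_{kb}$ be the shortlist with threshold $2^{-n(h_k-3\epsilon)}$, and set $\cQ_{k0}=\{\mathbf 0\}$. Since $h_k\le\log_2|\cY_k|$, we have for all $b\ge0$
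\begin{align}
 \mathbb{E}\,|\cQ_{kb}|\le|\cY_k|^n\,2^{-n(h_k-3\epsilon)}.
 \label{eq:size}
\end{align}
Finally, draw an independent \emph{label} $g_k(\bc)$, uniform on $\{1,\ldots,M_k\}^L$, for every $k$ and $\bc\in\cY_k^n$.

\step{Sources and Relays}
In block $b$, node $k$ has state $s_{kb}=(w_{kb},\bc_{k(b-1)})$, where $\bc_{k0}=\mathbf 0$. It sends $\bx_{kb}=\bx_{kb}(s_{kb})$ and receives $\by_{kb}$. Its new index $\bc_{kb}$ is the winner of the race with clocks $E_{kb}$ for
\begin{align*}
 p(\bc)=P_{\hY_k|X_kY_kT}^n\big(\bc+\br_{kb}(s_{kb})\,\big|\,\bx_{kb},\by_{kb},\bt_b\big).
\end{align*}
The quantized word is $\hy_{kb}=\bc_{kb}+\br_{kb}(s_{kb})$. The closing blocks work in the same way, with the messages
\begin{align}
 (w_{k(B+1)},\ldots,w_{k(B+L)})=g_k(\bc_{kB}).
 \label{eq:label}
\end{align}

\step{Sink Terminals}
A \emph{backward step} for block $b$ takes the indices $\bc_{kb}$, $k\in\cA$, as input and forms
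\begin{align*}
 \bz_k(s)=\big(\bx_{kb}(s),\,\bc_{kb}+\br_{kb}(s)\big).
\end{align*}
Sink $d$ uses its own true index and state $s_d=s_{db}$. It looks for states $s_k=(w_k,\bc_k)$, $k\in\cA\setminus\{d\}$, with $\bc_k\in\cQ_{k(b-1)}$ and
\begin{align}
 \big((\bz_k(s_k))_{k\in\cA},\by_{db},\bt_b\big)\text{ typical.}
 \label{eq:testNet}
\end{align}
The step fails unless the solution is unique. A solution supplies the messages of block $b$ and the input for block $b-1$.

To get started, the sink tries every value of the indices $\bc_{k(B+L)}$, $k\in\cA\setminus\{d\}$, and runs backward steps through the $L$ closing blocks. A run \emph{survives} if no step fails and its outputs satisfy \eqref{eq:label} for all $k\in\cA\setminus\{d\}$. The sink takes the $\bc_{kB}$ from any survivor and makes one backward pass through the data blocks.

\step{Analysis}
The states of block $b$ are independent of that block's code, and different nodes have independent clocks. By Lemma~\ref{lem:race}, the tuple $(\bt_b,(\bx_{kb},\by_{kb},\hy_{kb})_{k\in\cK})$ has distribution exactly $P^n$. As in Section~\ref{sec:single}, with probability tending to one all these tuples are typical and all winners are on their shortlists. The true states then pass every backward step that has the true input. Two kinds of error remain.

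\begin{enumerate}
\item \emph{False states.} Consider a step with the true input. Condition on the $\bt_b$, the clocks, the true states and indices, the codewords and dithers of the true states, and the channel outputs. Take candidate states that are false exactly on a nonempty set $\cS\subseteq\cA\setminus\{d\}$. No encoder has read their codewords or dithers. The $\bz_k(s_k)$, $k\in\cS$, are thus independent, and each consists of a fresh codeword and an independent uniform word. By T1 and \eqref{eq:cond}, they pass \eqref{eq:testNet} with probability at most
\begin{align*}
 &2^{n(H(Z_\cS|Z_{\cA\setminus\cS}Y_dT)+2\epsilon)}\\
 &\qquad\times\prod_{k\in\cS}2^{-n(H(X_k|T)-2\epsilon)}\,|\cY_k|^{-n}.
\end{align*}
There are at most $\prod_{k\in\cS}M_k|\cQ_{k(b-1)}|$ such candidates. We multiply and remove the conditioning. The shortlists of different nodes are independent and $M_k\le2\cdot2^{nR_k}$, so \eqref{eq:size} bounds the expected number that pass by
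\begin{align*}
 2^K\,2^{n(\Phi(\cA)-\Phi(\cA\setminus\cS)+5K\epsilon)}.
\end{align*}
By \eqref{eq:min}, this vanishes for small $\epsilon$. Hence, with probability tending to one, all steps with the true input are correct. In particular, the run from the true final indices survives.

\item \emph{False survivors.} The encoders read $g_k$ only at the true $\bc_{kB}$, which is independent of the labels, and backward steps do not read $g_k$ at all. The other labels thus remain uniform given the outputs of all runs. A run that outputs a false $\bc_{kB}$ survives with probability at most $M_k^{-L}$. There are at most $2^{n\lambda}$ runs, so by \eqref{eq:L} the probability that such a run survives vanishes.
\end{enumerate}

A union bound over the sinks, blocks, and sets $\cS$ shows that a good deterministic code exists for large $n$. Its rates are at least $R_kB/(B+L)$, and $L$ does not depend on $B$. This proves the network claim of~\cite{KramerHou11}.

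\begin{theorem}\label{thm:network}
Consider a memoryless network with finite alphabets and one multicast message per node. Suppose that, for some distribution \eqref{eq:Pnet}, the rates satisfy \eqref{eq:NNC} for all $d$ and all $\cS\subseteq\cK\setminus\{d\}$ that meet $\cW_d$. Then short-message QF with backward decoding achieves these rates.
\end{theorem}

%=============================================================
\section{Discussion}
\label{sec:discussion}

\subsection*{Backward Decoding with One Relay}
Let $K=3$ and $R_2=R_3=0$, and let $\cW_3=\{1\}$ be the only demand. Take $T$, $X_3$, $Y_1$, $\hY_1$, and $\hY_3$ to be constants. The sets $\cS=\{1\}$ and $\cS=\{1,2\}$ turn \eqref{eq:NNC} into $R_1<I_1$ and $R_1<I_2$. Thus backward decoding also achieves all rates below $R_{CF}$.

\subsection*{Where the Quantization Rate Went}
Our code ensemble differs from that of~\cite{KramerHou11} in how the quantizer is drawn and indexed. For a fixed $\bx_2$, the sink considers only shortlisted words that are typical with $\bx_2$. By T1 and \eqref{eq:theta}, their expected number is at most $2^{n(I(\hY_2;Y_2|X_2)+5\epsilon)}$, the size of the usual quantization code book. The proof never has to build this code book or show that it covers. The test \eqref{eq:testC} does the work of a bin index, as in~\cite{Tuncel06}.

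The race also settles a technical point. A quantization index depends on the code book from which it is selected, so the unselected words need not be independent of the received signals (see~\cite{Minero15}). The last claim of Lemma~\ref{lem:race} accounts for this dependence.

\subsection*{The Constrained Form of the CF Rate}
The chain rule and \eqref{eq:P} give
\begin{align*}
 I_2-I_1=I(X_2;Y_3)-I(\hY_2;Y_2|X_2Y_3).
\end{align*}
The CF rate of~\cite{Cover79} is the supremum of $I_1$ subject to this difference being nonnegative, so it is at most \eqref{eq:RCF}. Conversely, if the difference is negative, erase $\hY_2$ independently with the probability that makes it zero. This does not decrease $I_2$, and afterwards $I_1=I_2$. The two forms are therefore equal, as is known from~\cite{ElGamal06}.

\subsection*{Choosing the Nodes to Decode}
The idea of treating some relays as noise is from~\cite{Yassaee11,WuXie13}. In~\cite{HouKramer16}, nodes whose constraints are violated are removed iteratively. Decodable sets are related to minimizers of set functions in~\cite{WuXie13} and, for interference channels, in~\cite{Motahari07}. Writing \eqref{eq:NNC} as a difference of values of $\Phi$ reduces the argument to one minimization, with no iteration or submodularity.

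Theorem~1 of~\cite{HouKramer16} also lets sink $d$ evaluate \eqref{eq:NNC} within a set $\cK_d\supseteq\cW_d\cup\{d\}$ in place of $\cK$. Our proof gives this version if $\Phi$ is minimized over the subsets of $\cK_d$. We do not treat the superposition variant in~\cite[Thm.~3]{Lim11}.

\subsection*{Starting the Backward Decoder}
The last indices are recovered by a separate joint decoder over many blocks in~\cite{WuXie13}, and by multihopping in~\cite{HouKramer16}. We reuse the backward step and select from the resulting list with a random check. This selection is a known device from list decoding~\cite{Guruswami03}, just as dithering is from quantization~\cite{Ziv85}. By \eqref{eq:L}, a label is longer than the index it names, so it is not a bin index.

Multihopping needs paths of links with positive capacity, which are assumed in~\cite[Sec.~II-C]{HouKramer16}. Such paths need not exist. For example, let node 1 send to node 4 with binary inputs and
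\begin{align*}
 Y_2=X_1,\quad Y_3=X_2\oplus N,\quad Y_4=(X_3,N),
\end{align*}
where $N$ is an independent uniform bit. Every link leaving node 2 has capacity zero. Yet uniform inputs with $\hY_2=Y_2$ and $\hY_3=Y_3$ make \eqref{eq:NNC} equivalent to $R_1<1$ when the other rates are zero, and Theorem~\ref{thm:network} applies.

%=============================================================
\section{Conclusion}
\label{sec:conclusion}
An exponential race gives each QF block the design distribution and gives the sink a shortlist of quantized words. For a finite-alphabet memoryless relay channel, two counts then show that short messages and pipelined decoding achieve the CF rate. For finite-alphabet memoryless networks with one multicast message per node, a dither, one minimization, and a fixed number of closing blocks give the long-message rates \eqref{eq:NNC} with backward decoding.

\end{document}
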